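\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\Var}{Var}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the maximum depth of integer hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poirrier and Yu showed that the integer hull of a full-dimensional convex set in $\R^n$ has depth less than $\sqrt{(n+1)/2}$, and conjectured that the right bound is $\sqrt{n+3}/2$ up to an additive constant. We show that it is exactly $\sqrt{n+3}/2$. This is one extreme of a more general inequality, which holds for every lattice and takes the number $m$ of facets into account. In particular, the integer hull of a full-dimensional polyhedron has depth at most $\sqrt{1+\frac12\ln m}$, whatever the dimension. For $\Z^n$, the general inequality is exact when $m=1$ or $m\geq 2^{n-1}$, and its additive error tends to zero as $n$ and $m$ both grow, at any relative rate. As a consequence, we obtain bounds on the depth of mixed-integer hulls, multi-branch split cuts and intersection cuts.
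\end{abstract}

\section{Introduction}

An integer programming solver can generate far more cutting planes than it can afford to keep, so it needs some way of comparing them. The survey of Dey and Molinaro~\cite{DM} describes how little theory is available for this task. In response, Poirrier and Yu~\cite{PY} introduced the \emph{depth} of a cut: the largest distance between a point that the cut removes and the boundary of the relaxation $P$. No valid inequality is deeper than the integer hull $\conv(P\cap\Z^n)$. The depth of the integer hull thus fixes the scale on which all cuts are measured.

The main theorem of~\cite{PY} states that this depth is less than $\sqrt{(n+1)/2}$ when $P$ is full-dimensional and $n\geq2$. The same paper constructs cones with $2^{n-1}$ facets for which the depth approaches $\sqrt{n+3}/2$. This leaves an asymptotic gap of a factor $\sqrt2$, and the authors conjecture that their construction is optimal up to an additive constant. When $P$ has dimension $d<n$, their upper bound becomes $\sqrt{(d+1)/2}$ times the largest singular value of a lattice basis. We are not aware of a later improvement of these bounds.

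More is known about a related question: how large must a ball in $P$ be for $P$ to contain a lattice point? By Babai's nearest plane method~\cite{Babai}, a radius of $\frac12(\sum_i\ell_i^2)^{1/2}$ is enough, where the $\ell_i$ are the Gram--Schmidt lengths of a basis. For $\Z^n$ and a polyhedron with $m$ facets, randomized rounding~\cite{RT} shows that a radius of order $\sqrt{\log m}$ is enough. The Gaussian measure criterion of Banaszczyk and Szarek~\cite{BS} gives the same order for any lattice generated by vectors of length at most one, and Chandrasekaran and Vempala~\cite{CV} prove upper and lower bounds for random polytopes. Depth asks for more, namely a lattice point of $P$ on a prescribed side of a hyperplane through the center of the ball. One can obtain such a point by moving the center before rounding. This already yields the order of magnitude $\sqrt{\log m}$, which we do not claim as new, but the move wastes part of the radius. Our aim is the precise value.

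In Section~\ref{sect:depth}, we recall the definitions and give a short proof that the depth is at most $\sqrt{n+3}/2$. This settles the conjecture, with no additive constant. Section~\ref{sect:hull} contains our main result, Theorem~\ref{thm:ub}, which goes further in two ways. First, it applies to every lattice, hence to formulations with equations. For arbitrary convex sets, it gives the bound $\frac12(\sum_i\ell_i^2+3\max_i\ell_i^2)^{1/2}$, which is attained for every choice of the $\ell_i$. Second, it improves when $P$ has few facets. For $\Z^n$, it rises from $1$ at $m=1$ to $\sqrt{n+3}/2$ at $m=2^{n-1}$ along an explicit entropy curve, and never exceeds $\sqrt{1+\frac12\ln m}$. We show that the whole curve is optimal up to a vanishing additive error. In Section~\ref{sect:cuts}, we deduce bounds for multi-branch split cuts and intersection cuts. Section~\ref{sect:conclusion} lists the questions that remain.

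\section{Depth}
\label{sect:depth}

We write $\norm{\cdot}$ for the Euclidean norm, and $B(x,r)$ for the closed Euclidean ball with center $x$ and radius $r$.

\begin{definition}[\cite{PY}]
Let $P\subseteq\R^n$ be convex. The depths of a point $x\in P$ and of a set $S\subseteq P$ are
\begin{align*}
\depth_P(x)&:=\sup\{r\geq0 : B(x,r)\cap\aff(P)\subseteq P\},\\
\depth_P(S)&:=\sup\{\depth_P(x) : x\in P\setminus S\},
\end{align*}
with $\depth_P(P):=0$. The depth of an inequality is that of the set of points of $P$ that satisfy it.
\end{definition}

We begin with the full-dimensional case. It is a special case of Theorem~\ref{thm:ub}, but it has a much shorter proof, based on Madow's systematic sampling~\cite{Madow}.

\begin{proposition}
\label{prop:cube}
Every $y\in\R^n$ is a convex combination of integer points of $B(y,\sqrt{n+3}/2)$. Hence, the integer hull of a full-dimensional convex set in $\R^n$ has depth at most $\sqrt{n+3}/2$.
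\end{proposition}
\begin{proof}
After applying a symmetry of $\Z^n$, we have $0\leq y_1\leq\dots\leq y_n\leq\frac12$. Let $w_j:=1-2y_j$ and $Y_j:=y_1+\dots+y_j$, with $w_{n+1}:=0$ and $Y_0:=0$. Draw $\omega$ uniformly from $[0,1)$ and set $x_j:=\floor{Y_j+\omega}-\floor{Y_{j-1}+\omega}$. Then $x\in\{0,1\}^n$ and $\E x=y$. Summation by parts gives
\[
\sum_j w_j(x_j-y_j)=\sum_j(w_j-w_{j+1})(\floor{Y_j+\omega}-Y_j)\leq w_1.
\]
Since $x_j^2=x_j$, we have $(x_j-y_j)^2=\frac14(1-w_j^2)+w_j(x_j-y_j)$. As $0\leq w_1\leq1$, every outcome therefore satisfies
\[
\norm{x-y}^2\leq\frac{n-1}4+\frac{1-w_1^2}4+w_1\leq\frac{n+3}4. \qedhere
\]
\end{proof}

This argument relies on the orthogonality of the unit vectors, and it ignores the facets of $P$. The next two definitions provide the parameters of the general bound.

\begin{definition}
\label{def:lattice}
Let $\Lambda=z^0+\Z b^1+\dots+\Z b^d\subseteq\R^n$, where $d\geq1$ and $b^1,\dots,b^d$ are linearly independent. The Gram--Schmidt length $\ell_i$ is the distance from $b^i$ to the span of $b^1,\dots,b^{i-1}$. We set
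\[
\ell:=\max_i\ell_i,\qquad N:=\frac{\ell_1^2+\dots+\ell_d^2}{\ell^2}-1.
\]
\end{definition}

Note that $0\leq N\leq d-1$. For the standard basis of $\Z^n$, we have $\ell=1$ and $N=n-1$.

\begin{definition}
For $0\leq u\leq1$, let
\[
J(u):=\frac{1+\sqrt u}2\ln(1+\sqrt u)+\frac{1-\sqrt u}2\ln(1-\sqrt u)
=\sum_{k\geq1}\frac{u^k}{2k(2k-1)}.
\]
Let $\phi(t):=J^{-1}(\min\{t,\ln2\})$ for $0\leq t\leq\infty$. For real $N>0$ and $1\leq m\leq\infty$, we define
\[
G(N,m):=\frac N4\,\phi\left(\frac{\ln m}N\right),\qquad G(0,m):=0.
\]
\end{definition}

A random sign with mean $\pm\sqrt u$ has entropy $\ln2-J(u)$. The series shows that $J$ is convex and increasing, with $J(0)=0$, $J(1)=\ln2$ and $J'\geq\frac12$. Thus $\phi$ is concave, nondecreasing and $2$-Lipschitz, with $\phi(0)=0$. It follows that $G$ is continuous and nondecreasing in $N$, and that
\begin{equation}
\label{eq:G}
G(N,m)\leq\min\left\{\frac N4,\frac{\ln m}2\right\},
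\qquad
G(N,m)=\frac N4\iff m\geq2^N.
\end{equation}
For an integer $m\geq1$, a convex set \emph{with at most $m$ facets} is understood to be a polyhedron. We also allow $m=\infty$, which places no restriction on the convex set.

\section{Bounds on the depth of integer hulls}
\label{sect:hull}

\subsection{One-sided rounding}

As in Babai's method~\cite{Babai}, we round one Gram--Schmidt coordinate at a time. As in Raghavan's method of pessimistic estimators~\cite{Raghavan}, each choice is guided by a potential. Our potential must also steer the rounded point to the correct side of a hyperplane. The main point is that this costs a constant in total, rather than a constant per coordinate.

Given $\lambda>0$, a \emph{$\lambda$-step} is a random variable $X=X_{w,\theta}$ that equals $w$ with probability $1-\theta$ and $w+\lambda$ with probability $\theta$, where $w\in\R$ and $\theta\in[0,1]$. Its variance $\lambda^2\theta(1-\theta)$ does not depend on $w$. The first lemma lets us reason about such variables instead of lattice points.

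\begin{lemma}
\label{lem:coset}
Let $h:\R\to\R$ be convex, $f\in\R$ and $\lambda>0$. Then
\[
\inf_{x\in f+\lambda\Z}h(x)\leq\sup_{\theta}\inf_{w}\E h(X_{w,\theta}).
\]
\end{lemma}
\begin{proof}
If $h$ is monotone, the left-hand side is $\inf_\R h$ and the claim is clear. Otherwise, $h$ has a minimizer, so by continuity $h(w_0)=h(w_0+\lambda)$ for some $w_0$. The interval $[w_0,w_0+\lambda]$ meets $f+\lambda\Z$, so the left-hand side is at most $h(w_0)$. Take subgradients $g_0\leq0\leq g_1$ of $h$ at $w_0$ and $w_0+\lambda$, and choose $\theta\in[0,1]$ with $(1-\theta)g_0+\theta g_1=0$. Then $w_0$ minimizes $\E h(X_{w,\theta})$, and the minimum is $h(w_0)$.
\end{proof}

Next, we show that an exponential potential survives one step. Its rate may change, but its leading coefficient does not.

\begin{lemma}
\label{lem:exp}
Let $\eta\in\{0,1\}$, $A:=1-\eta/4$, $0<\lambda\leq1$ and $k\in\R$. There exists $\tau>0$ such that, for all $t\in\R$ and $\theta\in[0,1]$, some $\lambda$-step $X=X_{w,\theta}$ satisfies
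\begin{equation}
\label{eq:step}
(\E X)^2+\eta\left(\Var X-\frac{\lambda^2}4\right)+A\,\E e^{t-kX}\leq Ae^{\tau t}.
\end{equation}
\end{lemma}
\begin{proof}
If $k=0$, take $\tau=1$ and $\E X=0$. Otherwise, since $-X$ is also a $\lambda$-step, we may assume $k>0$. For each value of $\eta$, we will choose constants $c\in\R$ and $C\geq2/k$, depending only on $k$, and write
\[
t=k\mu+\ln\mu+c,\qquad W=\mu^2+C\mu\qquad(\mu>0).
\]
The map $\mu\mapsto t$ is an increasing bijection onto $\R$, so we may regard $W$ as a function $W(t)$. The slope
\[
\frac{d\ln W}{dt}=\frac{2\mu+C}{(\mu+C)(k\mu+1)}
\]
is positive. It is also decreasing, because its logarithmic derivative in $\mu$ is
\[
\frac{C}{(2\mu+C)(\mu+C)}-\frac1{\mu+1/k}\leq\frac1{\mu+C}-\frac1{\mu+1/k}<0.
\]
Hence $W(t)\leq W(0)e^{\tau t}$, where $\tau>0$ is the slope at $t=0$. It remains to show that the left-hand side of~\eqref{eq:step} can be made at most $W(t)$, and that $W(0)\leq A$.

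\emph{Case $\eta=1$.} Let $C:=\coth(k/2)$, and choose $c$ so that $\frac34e^t=\mu e^{k\mu}/\sinh(k/2)$. The function
\[
g(x):=x^2-(x-\mu)^2+\tfrac34e^{t-kx}
\]
is convex, and $g(\mu\pm\frac12)=\mu^2\pm\mu+\mu(C\mp1)=W$. With $w=\mu-\lambda/2$, the left-hand side of~\eqref{eq:step} equals $\E g(X)$, which is at most $W$.

Now consider the value of $t$ at which $W=\frac34$. We must show that $t\geq0$. As $C>1$, we have $\rho:=\frac12-\mu\in(0,\frac12)$. The equations $g(\mu\pm\frac12)=\frac34$ read
\[
\ln\tfrac34+t-kx=\ln(1-x^2)\qquad\text{for }x=-\rho\text{ and }x=1-\rho.
\]
Averaging them with weights $1-\rho$ and $\rho$ eliminates $k$:
\[
\ln\tfrac34+t=H(\rho):=(1-\rho)\ln(1-\rho^2)+\rho\ln(1-(1-\rho)^2).
\]
On $(0,1)$, we have
\[
H''(\rho)=\frac1{\rho(1-\rho)}-\left[\frac1{1+\rho}+\frac2{(1+\rho)^2}+\frac1{2-\rho}+\frac2{(2-\rho)^2}\right].
\]
The first term is at least $4$. The bracket is convex and equals $4$ at $\rho=0$ and $\rho=1$, so it is at most $4$. Thus $H$ is convex. It is also symmetric about $\frac12$, so $H(\rho)\geq H(\frac12)=\ln\frac34$ and $t\geq0$.

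\emph{Case $\eta=0$.} Let $L:=\max_{0\leq\nu<1}(k\nu+\ln(1-\nu^2))\geq0$, with maximizer $\nu^*$. We claim that $Z:=\E e^{-k(X-\E X)}\leq e^L$ for every $\lambda$-step $X$. This is clear if $\theta\in\{0,1\}$. Otherwise, define $p\in(0,\theta)$ by
\[
pZ=\theta e^{-k\lambda(1-\theta)},\qquad(1-p)Z=(1-\theta)e^{k\lambda\theta}.
\]
Taking logarithms and averaging with weights $p$ and $1-p$, we get
\begin{align*}
\ln Z&=k\lambda(\theta-p)+p\ln\frac\theta p+(1-p)\ln\frac{1-\theta}{1-p}\\
&\leq k(\theta-p)+2\ln\left(\sqrt{p\theta}+\sqrt{(1-\theta)(1-p)}\right)\\
&\leq k(\theta-p)+\ln\bigl((p+1-\theta)(\theta+1-p)\bigr)\;\leq\;L.
\end{align*}
Here we used the Jensen and Cauchy--Schwarz inequalities, as in the usual proof of the Bretagnolle--Huber inequality~\cite{BH}.

Let $C:=2/k$, and choose $c$ so that $e^{t+L-k\mu}=2\mu/k$. With $\E X=\mu$, the left-hand side of~\eqref{eq:step} is at most $\mu^2+e^{t+L-k\mu}=W$. Moreover, $\mu$ is a stationary point, hence a minimizer, of the convex function $\nu\mapsto\nu^2+e^{t+L-k\nu}$. At $t=0$, this gives $W(0)\leq(\nu^*)^2+e^{L-k\nu^*}=1$.
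\end{proof}

We now describe the measures of rounding error that we can control.

\begin{definition}
Let $\eta\in[0,1]$. A function $F:\R^d\to\R$ is $\eta$-admissible if it can be written as $F(x)=\sum_{i=1}^d\psi_i(x_i,\dots,x_d)$, where every function $\psi=\psi_i(\cdot,x_{i+1},\dots,x_d)$ is convex and satisfies
\begin{equation}
\label{eq:adm}
\E\psi(X)\leq(\E X)^2+\eta\Var X
\end{equation}
for all $\lambda$-steps $X$ with $0<\lambda\leq1$.
\end{definition}

For example, $\norm x^2$ is $1$-admissible. In the next lemma, we identify $\aff(\Lambda)$ isometrically with $\R^d$ through the Gram--Schmidt orthonormal basis. The $i$th coordinate of $b^i$ is then $\ell_i$, and its later coordinates are zero.

\begin{lemma}
\label{lem:round}
Let $\Lambda\subseteq\R^d$ have $\ell=1$, and let $F$ be $\eta$-admissible and bounded below. For all $y\in\R^d$ and $\gamma>1+\eta N/4$, the point $y$ lies in the closed convex hull of
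\[
S:=\{z\in\Lambda:F(z-y)\leq\gamma\}.
\]
\end{lemma}
\begin{proof}
Fix $a\in\R^d$. For $(s,\xi)\in\R\times[0,1]$, define $V_0(s,\xi):=\frac34e^s$ and, for $i=1,\dots,d$,
\[
V_i(s,\xi):=\sup_\theta\inf_w\left\{(\E X)^2+\xi\left(\Var X-\frac{\ell_i^2}4\right)+\E V_{i-1}(s-a_iX,\xi)\right\},
\]
where $X=X_{w,\theta}$ is an $\ell_i$-step. By induction, $V_i\geq-i/4$, and the choice $w=0$ shows that $V_i<\infty$. Also by induction, $V_i$ is jointly convex. Indeed, for fixed $\theta$, the expression in braces is jointly convex in $(w,s,\xi)$, and convexity is preserved by the infimum over $w$ and the supremum over $\theta$.

For $\xi\in\{0,1\}$, there are constants $\kappa_i>0$, depending on $\xi$, such that $V_i(s,\xi)\leq(1-\xi/4)e^{\kappa_is}$ for all $s$. We take $\kappa_0=1$, and Lemma~\ref{lem:exp} with $k=\kappa_{i-1}a_i$ and $t=\kappa_{i-1}s$ provides $\kappa_i=\tau\kappa_{i-1}$. In particular, $V_d(0,0)\leq1$ and $V_d(0,1)\leq\frac34$. By convexity,
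\[
V_d(0,\eta)\leq1-\eta/4.
\]

We construct $z=z^0+\sum_ik_ib^i$ by choosing the integers $k_d,\dots,k_1$ in this order. Write $x:=z-y$ and $s_i:=-\sum_{j>i}a_jx_j$, and let $\varepsilon:=(\gamma-1-\eta N/4)/d$. Once $k_{i+1},\dots,k_d$ are fixed, so are $x_{i+1},\dots,x_d$ and $s_i$, while $x_i$ ranges over a translate of $\ell_i\Z$. Apply Lemma~\ref{lem:coset} to
\[
h(x_i):=\psi_i(x_i,\dots,x_d)-\eta\ell_i^2/4+V_{i-1}(s_i-a_ix_i,\eta).
\]
By~\eqref{eq:adm}, we can choose $k_i$ so that $h(x_i)\leq V_i(s_i,\eta)+\varepsilon$. Since $s_i-a_ix_i=s_{i-1}$, these $d$ inequalities telescope to
\begin{equation}
\label{eq:tele}
F(z-y)+\tfrac34e^{-a^T(z-y)}\leq V_d(0,\eta)+\frac{\eta(N+1)}4+d\varepsilon\leq\gamma.
\end{equation}
Thus, for every $a$, some $z\in S$ satisfies~\eqref{eq:tele}. If $y$ were outside the closed convex hull of $S$, there would be $\bar a$ with $\bar a^T(z-y)\leq-1$ for all $z\in S$. Taking $a=M\bar a$ would give $\inf F+\frac34e^M\leq\gamma$ for all $M>0$, which is impossible.
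\end{proof}

\subsection{Upper bound}

For a polyhedron, we replace $\norm x^2$ by a smoothed maximum over the facets. The admissibility of this function comes from the entropy argument behind converse bounds in rate-distortion theory; see~\cite{CT} for that theory and for the basic facts on mutual information.

\begin{lemma}
\label{lem:soft}
Let $\beta>0$ and $\eta:=\max_{0\leq u\leq1}(u-4\beta J(u))\in[0,1]$. Let $v^0,\dots,v^m\in\R^d$, and let $c_0,\dots,c_m>0$ have sum one. Then
\[
F(x):=\beta\ln\sum_{j=0}^mc_j\exp\left(\frac{2{v^j}^Tx-\norm{v^j}^2}\beta\right)
\]
is $\eta$-admissible.
\end{lemma}
\begin{proof}
Define $F_i$ like $F$, but using only coordinates $i,\dots,d$ of $x$ and of the $v^j$. Then $F_1=F$ and $F_{d+1}=0$, and we let $\psi_i:=F_i-F_{i+1}$. For fixed $x_{i+1},\dots,x_d$, this function of $x_i$ has the form
\[
\psi(x)=\beta\ln\sum_jq_je^{(2v_jx-v_j^2)/\beta},
\]
where $v_j:=v^j_i$ and the $q_j>0$ have sum one. In particular, $\psi$ is convex.

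Let $X$ be a $\lambda$-step with $\lambda\leq1$. Draw an index $K$ with conditional probabilities $q(j\mid X):=q_j\exp((2v_jX-v_j^2-\psi(X))/\beta)$. Then
\[
\psi(X)=2v_KX-v_K^2-\beta\ln\frac{q(K\mid X)}{q_K}.
\]
The expectation of the logarithm is the mutual information $I(X;K)$ plus the relative entropy of the law of $K$ with respect to $(q_j)$. It is therefore at least $I(X;K)$. Moreover, $2v_K\E[X\mid K]-v_K^2\leq\E[X\mid K]^2$. Hence
\begin{equation}
\label{eq:info}
\E\psi(X)-(\E X)^2\leq\Var(\E[X\mid K])-\beta I(X;K).
\end{equation}
Write $X=w+\lambda(1+\sigma)/2$, where $\sigma$ is a random sign. Let $u_0:=(\E\sigma)^2$ and $u_1:=\E(\E[\sigma\mid K]^2)$, so that $0\leq u_0\leq u_1\leq1$. We have
\[
\Var X=\frac{\lambda^2}4(1-u_0),\qquad\Var(\E[X\mid K])=\frac{\lambda^2}4(u_1-u_0),
\]
and, as $J$ is convex and increasing,
\[
I(X;K)=\E J(\E[\sigma\mid K]^2)-J(u_0)\geq J(u_1)-J(u_0)\geq\lambda^2(J(u_1)-J(u_0)).
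\]
The right-hand side of~\eqref{eq:info} is thus at most $\frac{\lambda^2}4(g(u_1)-g(u_0))$, where $g(u):=u-4\beta J(u)$. If $u_1=0$, this proves~\eqref{eq:adm}. Otherwise, since $g$ is concave and $g(0)=0$,
\[
g(u_1)-g(u_0)\leq\left(1-\frac{u_0}{u_1}\right)g(u_1)\leq(1-u_0)\eta,
\]
and~\eqref{eq:adm} follows again.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:ub}
Let $P\subseteq\R^n$ be a convex set with at most $m$ facets, $1\leq m\leq\infty$. Let $\Lambda$, $\ell$ and $N$ be as in Definition~\ref{def:lattice}, with $\aff(\Lambda)=\aff(P)$. Then
\[
\depth_P(\conv(P\cap\Lambda))\leq\ell\sqrt{1+G(N,m)}.
\]
In particular, whatever the number of facets,
\begin{equation}
\label{eq:gs}
\depth_P(\conv(P\cap\Lambda))\leq\frac12\sqrt{\ell_1^2+\dots+\ell_d^2+3\max_i\ell_i^2}.
\end{equation}
\end{theorem}
\begin{proof}
We scale so that $\ell=1$, and identify $\aff(P)$ with $\R^d$ as in Lemma~\ref{lem:round}. We may assume $P\neq\R^d$. Let $G:=G(N,m)$ and $Q:=\{y\in P:\depth_P(y)>\sqrt{1+G}\}$. We must show that $Q\subseteq\conv(P\cap\Lambda)$. The set $Q$ is open, and a convex set has the same interior as its closure. It is therefore enough to show that every $y\in Q$ lies in the closure of $\conv(P\cap\Lambda)$. Fix $r>\sqrt{1+G}$ such that $B(y,r)\subseteq P$.

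If $m\geq2^N$, then $G=N/4$. We apply Lemma~\ref{lem:round} with $F(x)=\norm x^2$, $\eta=1$ and $\gamma=r^2$. The resulting set $S$ lies in $P\cap\Lambda$, and we are done.

If $m<2^N$, there is $u\in[0,1)$ with $NJ(u)=\ln m$, and $G=Nu/4$. Let $\beta:=1/(4J'(u))$. By concavity, the maximum that defines $\eta$ in Lemma~\ref{lem:soft} is attained at $u$. Hence
\[
\eta N/4+\beta\ln m=G.
\]
Let $t^1,\dots,t^m$ be the outer unit normals of the facets of $P$, repeated if necessary. We take the function $F$ of Lemma~\ref{lem:soft} with $v^0:=0$, and with $v^j:=rt^j$ and $c_j:=(1-c_0)/m$ for $j\geq1$. Since $r^2>1+G$, we can choose $c_0>0$ so small that
\[
\gamma:=r^2+\beta\ln\frac{1-c_0}m>1+\frac{\eta N}4.
\]
As $F\geq\beta\ln c_0$, Lemma~\ref{lem:round} applies. If $z\notin P$, then $B(y,r)\subseteq P$ implies ${t^j}^T(z-y)>r$ for some $j$. Keeping only the $j$th term of the sum, we find $F(z-y)>2r^2-r^2+\beta\ln c_j=\gamma$. So again $S\subseteq P\cap\Lambda$.

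Finally, \eqref{eq:gs} follows from $G\leq N/4$.
\end{proof}

For $\Lambda=\Z^n$, Theorem~\ref{thm:ub} and~\eqref{eq:G} give the following.

\begin{corollary}
\label{cor:full}
Let $P\subseteq\R^n$ be a full-dimensional convex set with at most $m$ facets. Its integer hull has depth at most
\[
U(n,m):=\sqrt{1+G(n-1,m)}\leq\min\left\{\frac{\sqrt{n+3}}2,\;\sqrt{1+\frac{\ln m}2}\right\}.
\]
\end{corollary}

Observe that $U(n,m)<\sqrt{n+3}/2$ whenever $m<2^{n-1}$. The cones of~\cite{PY} therefore have the fewest facets with which the maximum depth can be approached. Using $\ell_i\leq\norm{b^i}$ and $N\leq d-1$, we also cover lower-dimensional formulations.

\begin{corollary}
\label{cor:low}
Let $P\subseteq\R^n$ be a rational polyhedron of dimension $d\geq1$, with at most $m$ facets, that contains an integer point. Let $b^1,\dots,b^d\in\Z^n$ be linearly independent and parallel to $\aff(P)$. The integer hull of $P$ has depth at most $U(d,m)\max_i\norm{b^i}$.
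\end{corollary}

This improves both factors in the corresponding bound of~\cite{PY}, since no column of a matrix is longer than its largest singular value.

\subsection{Lower bounds}

We first show that the dependence on the Gram--Schmidt lengths is exact.

\begin{proposition}
\label{prop:orth}
If $b^1,\dots,b^d$ are pairwise orthogonal, then some convex set $P$ satisfies~\eqref{eq:gs} with equality.
\end{proposition}
\begin{proof}
Assume $\ell_1=\ell$, and let $r$ be the right-hand side of~\eqref{eq:gs}, so that $r^2=\ell_1^2+\frac14\sum_{i\geq2}\ell_i^2$. Let $P$ be the open ball in $\aff(\Lambda)$ with radius $r$ and center $y:=z^0+\frac12\sum_{i\geq2}b^i$. A lattice point $z^0+\sum_ik_ib^i$ with $k_1\neq0$ is at distance at least $r$ from $y$. Hence, for small $\varepsilon>0$, the point $y+\varepsilon b^1$ is not in $\conv(P\cap\Lambda)$. Its depth is $r-\varepsilon\ell$.
\end{proof}

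For the dependence on $m$, we start from the cones of~\cite{PY}, which have one facet for each sign vector. We keep only a random sample of the sign vectors, and adjust the slope of the facets. The sample is provided by a standard covering argument; see~\cite{DFM} for closely related results on random $0/1$ polytopes.

\begin{lemma}
\label{lem:signs}
Let $N\geq1$, $m\geq1$ and $0\leq k\leq N/2$ be integers, and let $\delta:=\frac12-\frac kN$. If $\ln m\geq NJ(4\delta^2)+4\ln(N+1)$, then there is a nonempty set $\mathcal C\subseteq\{-1,1\}^N$ of size at most $m$ such that
\begin{equation}
\label{eq:cover}
\max_{c\in\mathcal C}c^Tx\geq2\delta\norm x_1\qquad\text{for all }x\in\R^N.
\end{equation}
\end{lemma}
\begin{proof}
Consider first the cone $x_1\geq\dots\geq x_N\geq0$. Call a sign vector $c$ \emph{good} if all the partial sums $\sum_{i\leq j}(c_i-2\delta)$ are nonnegative. Summation by parts shows that a good vector satisfies $c^Tx\geq2\delta\norm x_1$ on the whole cone. If $c$ has exactly $k$ negative entries, the last partial sum is zero, so the cyclic shift of $c$ that starts just after a smallest partial sum is good. By the usual entropy estimate for binomial coefficients~\cite[Chapter~11]{CT}, a uniform sign vector is thus good with probability at least
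\[
\frac1{N2^N}\binom Nk\geq\frac{e^{-NJ(4\delta^2)}}{N(N+1)}\geq\frac{(N+1)^2}m.
\]
The same reasoning applies to the $2^NN!$ images of the cone under signed permutations, and these cover $\R^N$. Draw $m$ independent uniform sign vectors. The probability that some cone has no good vector is at most $2^NN!\,e^{-(N+1)^2}$, which is less than one because $2^NN!\leq(2N)^N\leq e^{N^2}$.
\end{proof}

\begin{theorem}
\label{thm:lb}
For integers $n,m\geq1$, let $D$ be the supremum of the depth of the integer hull over all full-dimensional rational polyhedra in $\R^n$ that have at most $m$ facets and contain an integer point. Let $U:=U(n,m)$. If $m=1$ or $m\geq2^{n-1}$, then $D=U$. In all cases,
\[
U-\frac{2+8\ln(2U)}U\leq D\leq U,
\]
and $U-D\to0$ as $\min\{n,m\}\to\infty$.
\end{theorem}
\begin{proof}
Corollary~\ref{cor:full} gives $D\leq U$. Suppose that~\eqref{eq:cover} holds for some integer $0\leq N\leq n-1$, some rational $\delta\geq0$ and some $\mathcal C$ of size at most $m$. For a small rational $\varepsilon>0$, let
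\[
P:=\Bigl\{x\in\R^n:x_n+\delta\sum_{j=1}^Nc_j\bigl(x_j-\tfrac12\bigr)\leq1+N\delta^2-\varepsilon\ \text{ for all }c\in\mathcal C\Bigr\}.
\]
This polyhedron contains integer points, as $x_n$ can be very negative. Each of them has $|x_j-\frac12|\geq\frac12$ for all $j$, so~\eqref{eq:cover} gives $x_n\leq1-\varepsilon$ and hence $x_n\leq0$. The point $(\frac12,\dots,\frac12,\varepsilon)$ is therefore outside the integer hull. Its depth is $(1+N\delta^2-2\varepsilon)/\sqrt{1+N\delta^2}$. Letting $\varepsilon\to0$, we obtain
\begin{equation}
\label{eq:cone}
D^2\geq1+N\delta^2.
\end{equation}
The choice $N=0$ gives $D\geq1$, which settles $m=1$. If $m\geq2^{n-1}$, we take $N=n-1$, $\delta=\frac12$ and $\mathcal C=\{-1,1\}^N$. This is the construction of~\cite{PY}, and it gives $D=U$.

Now let $n,m\geq2$, and set
\[
N:=\min\{n-1,\lceil(\ln m)^2\rceil\},\quad
t:=\max\{0,\ln m-4\ln(N+1)\},\quad
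\delta_*:=\tfrac12\sqrt{\phi(t/N)}.
\]
We claim that $D^2\geq N\delta_*^2$. If $\delta_*\leq1/N$, this follows from $D\geq1$. Otherwise $t>0$, and we pick the integer $k$ for which $\delta=\frac12-\frac kN$ lies in $(\delta_*-\frac1N,\delta_*]$. Then $0<\delta\leq\frac12$ and $NJ(4\delta^2)\leq t$. Lemma~\ref{lem:signs} and~\eqref{eq:cone} give $D^2\geq1+N\delta_*^2-2\delta_*\geq N\delta_*^2$, as claimed. Because $\phi$ is $2$-Lipschitz, it follows that
\begin{equation}
\label{eq:D}
D^2\geq G(N,m)-2\ln(N+1).
\end{equation}

We compare both terms with $U$. The series for $J$ gives $\frac u2\leq J(u)\leq\frac u2+\frac{u^2}4$. This implies $\phi(x)\geq2x-2x^2$ and $\phi(x)\geq\min\{1,x\}$ for all $x\geq0$. If $N<n-1$, the first of these inequalities and~\eqref{eq:G} yield
\[
G(N,m)\geq\frac{\ln m}2-\frac{(\ln m)^2}{2N}\geq\frac{\ln m}2-\frac12\geq U^2-\frac32.
\]
If $N=n-1$, then $G(N,m)=U^2-1$. With $s:=\min\{n-1,\ln m\}$, the second inequality yields $4U^2\geq s+4$, so $N+1\leq s^2+2\leq(2U)^4$. Thus~\eqref{eq:D} gives $U^2-D^2\leq2+8\ln(2U)$, and we divide by $U+D\geq U$. The last assertion holds because $U\to\infty$ as $s\to\infty$.
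\end{proof}

\section{Bounds on the depth of cutting planes}
\label{sect:cuts}

\subsection{Multi-branch split cuts}

For nonzero $\pi^1,\dots,\pi^k\in\Z^n$, let
\[
P^\Pi:=\conv\{x\in P:{\pi^i}^Tx\in\Z\text{ for }i=1,\dots,k\}.
\]
A $k$-branch split cut~\cite{LR} is derived by imposing $k$ split disjunctions~\cite{CKS} at once. If their directions are $\pi^1,\dots,\pi^k$, the cut is valid for $P^\Pi$, so its depth is at most that of $P^\Pi$. Let $V$ be the linear space parallel to $\aff(P)$, and let $p^i$ be the orthogonal projection of $\pi^i$ on $V$. For $k=1$, Poirrier and Yu~\cite{PY} bound the depth of a split cut by $1/\norm{p^1}$. The next theorem extends their bound to every $k$.

\begin{theorem}
\label{thm:split}
Let $P$ be a convex set with at most $m$ facets. Suppose that $p^1,\dots,p^k$ are linearly independent, with Gram--Schmidt lengths $h_1,\dots,h_k$, and let $h:=\min_ih_i$. Then
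\[
\depth_P(P^\Pi)\leq\frac1h\sqrt{1+G\Bigl(\sum_i\frac{h^2}{h_i^2}-1,\;m\Bigr)}.
\]
\end{theorem}
\begin{proof}
Let $V_i:=\{x\in V:{p^j}^Tx=0\text{ for all }j\leq i\}$. By independence, there are $q^1,\dots,q^k\in V$ with ${p^i}^Tq^i=1$ and ${p^j}^Tq^i=0$ for $j\neq i$. There is also $z^0\in\aff(P)$ with ${\pi^i}^Tz^0=0$ for all $i$. Let $\Lambda$ be the lattice through $z^0$ whose basis consists of an orthonormal basis of $V_k$ scaled by $\varepsilon>0$, followed by $q^k,\dots,q^1$. Then $\conv(P\cap\Lambda)\subseteq P^\Pi$.

The vectors that precede $q^i$ span $V_i$, and $q^i\in V_{i-1}$. Within $V_{i-1}$, the projection of $p^i$ is normal to $V_i$, has length $h_i$, and has inner product one with $q^i$. The Gram--Schmidt length of $q^i$ is therefore $1/h_i$. We apply Theorem~\ref{thm:ub} and let $\varepsilon\to0$.
\end{proof}

In the full-dimensional case, another choice of lattice gives a bound that does not depend on the directions.

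\begin{corollary}
\label{cor:split}
If $P$ is a full-dimensional convex set with at most $m$ facets, then $\depth_P(P^\Pi)\leq U(k,m)\leq\sqrt{k+3}/2$. In particular, this bounds the depth of the mixed-integer hull $\conv(P\cap(\Z^k\times\R^{n-k}))$.
\end{corollary}
\begin{proof}
Take an orthonormal basis of $\{x:{\pi^i}^Tx=0\text{ for all }i\}$, scale it by $\varepsilon\in(0,1)$, and complete it to a basis of $\R^n$ with at most $k$ standard unit vectors. The lattice $\Lambda$ that it generates satisfies $\conv(P\cap\Lambda)\subseteq P^\Pi$, $\ell\leq1$ and $N\leq k-1+O(\varepsilon^2)$. We apply Theorem~\ref{thm:ub} and let $\varepsilon\to0$.
\end{proof}

The value $\sqrt{k+3}/2$ is best possible for $k$-branch split cuts, for every $k\leq n$. To see this, take the product of $\R^{n-k}$ with the cone in $\R^k$ with $2^{k-1}$ facets from the proof of Theorem~\ref{thm:lb}. The derivation of the cut $x_k\leq0$ uses only the conditions $x_j\notin(0,1)$ for $j\leq k$.

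\subsection{Intersection cuts}

Multirow intersection cuts~\cite{Balas} are usually generated from a relaxation
\[
P=\{(x,s)\in\R^k\times\R^n_+:x=f+Rs\},
\]
in which $x$ must be integer. The bound of~\cite{PY} for these cuts involves the cut coefficients. The following one can be evaluated before any cut is generated.

\begin{theorem}
\label{thm:ic}
Suppose that $R$ has full row rank, and let $M:=I+(RR^T)^{-1}$. Every inequality that is valid for $\{(x,s)\in P:x\in\Z^k\}$ has depth at most
\[
\frac12\sqrt{\sum_iM_{ii}+3\max_iM_{ii}}.
\]
\end{theorem}
\begin{proof}
Let $R^+:=R^T(RR^T)^{-1}$ and $z^0:=(0,-R^+f)$. Take an orthonormal basis of $\{0\}\times\ker R$ scaled by $\varepsilon$, followed by the vectors $(e_i,R^+e_i)$, whose squared norms are the $M_{ii}$. The resulting lattice through $z^0$ has the same affine hull as $P$, and all its points have $x\in\Z^k$. We apply~\eqref{eq:gs}, bound each Gram--Schmidt length by the norm of its vector, and let $\varepsilon\to0$.
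\end{proof}

\section{Conclusion}
\label{sect:conclusion}

For full-dimensional convex sets in $\R^n$, the largest possible depth of the integer hull is $\sqrt{n+3}/2$. Approaching it takes $2^{n-1}$ facets. With fewer facets, the largest depth is $U(n,m)$, up to an error that vanishes as $n$ and $m$ grow. In the presence of continuous variables, only the integer variables count towards $n$.

Two questions remain. The first is the exact maximum depth for $1<m<2^{n-1}$. For two facets and unrestricted dimension, our results place its square between $\frac54$ and $1+\frac12\ln2\approx1.347$. The second concerns individual lattices. Proposition~\ref{prop:orth} shows that~\eqref{eq:gs} is the best bound in terms of Gram--Schmidt lengths, but a lattice with no orthogonal basis may admit a smaller one. It would be interesting to know the exact value for the lattices defined by common systems of equations, such as flow conservation constraints.

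\end{document}
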